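# On optimal tracking portfolio in nondegenerate incomplete factor markets: Classical solutions and a large-surplus turnpike

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of keeping a fund above a benchmark at the least expected discounted cost of injected capital. The stocks and the benchmark have known coefficients that depend on an arbitrary number of diffusion factors. We assume that the coefficients are smooth, the factors do not explode, the joint covariance matrix of stocks, benchmark and factors is nonsingular, and the growth rate of the benchmark does not exceed the discount rate. No other boundedness, growth or ergodicity condition is imposed. We prove that the value function is either identically infinite or a smooth solution of the fully nonlinear HJB equation with Neumann boundary condition. In the second case there is a unique optimal portfolio, and it is of feedback form. Its leverage is bounded, uniformly in the surplus, in terms of the coefficients near the current factor value. Under an additional Lyapunov gap condition, the cost is asymptotic to an exact power of the funding ratio, and the optimal portfolio converges to a long-run power-utility portfolio whose risk aversion is determined by the market. We verify this condition in Gaussian and Heston models and show that its strict inequality cannot be relaxed.

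**Keywords**: Optimal tracking portfolio, capital injection, incomplete market, stochastic factors, gradient estimate, turnpike

**MSC 2020**: 93E20, 91G10, 35J60, 35B45

## 1 Introduction

A fund manager is often required to stay above a stochastic target, such as an index, a price level or a liability. Browne (1999) studied several criteria of this kind for lognormal benchmarks. Bo, Liao and Yu (2021) studied a relaxed formulation, in which the manager may inject capital whenever the fund touches the benchmark and minimizes the discounted cost of doing so. That paper and Bo, Huang and Yu (2023a, 2023b) work in complete markets, where a Legendre transform makes the HJB equation linear. General benchmarks and incomplete markets are named as further problems in the conclusion of Bo, Liao and Yu (2021).

Our starting point is Bo, Huang and Yu (2025). They point out that unhedgeable risk destroys the linearization. They then solve the case of constant coefficients and a driftless lognormal benchmark, in which the equation reduces to an ODE with a power solution, and they build a learning algorithm for that model. Once the coefficients depend on a factor, the Neumann condition also prevents separation of variables. What remains is a fully nonlinear equation in several variables, with an unbounded control in the diffusion coefficient.

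This paper solves that control problem, with known coefficients, under Assumption (A) of Section 2. The assumption requires smoothness, non-explosion, a nonsingular joint covariance matrix, and a benchmark growth rate no larger than the discount rate. There are two main results.

- Theorem 3.1 shows that a value function that is finite at one point is a smooth solution of the HJB equation, and it identifies the unique optimal portfolio. No transversality condition has to be checked.
- Theorem 4.1 shows, under the Lyapunov condition (T), that the power structure of the constant-coefficient solution reappears as the surplus grows. The exponent is a nonlinear principal eigenvalue.

Classical solutions in incomplete factor markets are known for power utility, where wealth separates and the equation becomes semilinear; see Zariphopoulou (2001), Pham (2002) and Gutekunst, Herdegen and Hobson (2025). For the related ruin problem under stochastic volatility, Bayraktar, Hu and Young (2011) use expansions and numerical approximation. Long-horizon turnpike theorems are proved by Guasoni, Kardaras, Robertson and Xing (2014) and, for semilinear equations, by Robertson and Xing (2015). Hipp and Schmidli (2004) prove a large-capital limit theorem for a controlled ruin problem without factors. To our knowledge, neither of our results was available for the tracking problem in an incomplete market with even one factor.

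Several of our tools have earlier sources. Working with the marginal value function follows Nadtochiy and Zariphopoulou (2013). The propagation of bounds on risk aversion appears in Kramkov and Sîrbu (2006). The gradient estimate is a Bernstein argument in the style of Lasry and Lions (1989), and the critical exponent is modelled on Kaise and Sheu (2006). The two new ingredients are a Bernstein function that compensates for the lack of uniform ellipticity (Proposition 3.2) and a nonlinear superposition principle (Lemma 4.2).

Section 2 describes the market and the tracking problem. Section 3 introduces the reflected control problem and states its solution. Section 4 states the turnpike theorem, and Section 5 gives examples. All proofs are in Section 6.

## 2 Market Model and Problem Formulation

Let $W$ and $W^0$ be independent Brownian motions of dimensions $d$ and $m$, on a filtered probability space satisfying the usual conditions. The bank account is the numéraire. The factor $Y$, with values in a connected open set $E\subset\mathbb R^n$, the stocks $S^1,\dots,S^d$ and the benchmark $Z$ follow

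$$
\begin{aligned}
dY_t&=b(Y_t)\,dt+a(Y_t)\,dW_t+a_0(Y_t)\,dW^0_t, && Y_0=y,\\
dS^i_t/S^i_t&=\mu_i(Y_t)\,dt+(\sigma(Y_t)\,dW_t)_i,\\
dZ_t/Z_t&=\mu_Z(Y_t)\,dt+\sigma_Z(Y_t)\cdot dW_t+\beta(Y_t)\cdot dW^0_t, && Z_0=z>0 .
\end{aligned}
$$

Fix a discount rate $\rho>0$. The unhedgeable risk is described by the $(n+1)\times(n+1)$ matrix

$$
\Gamma=\begin{pmatrix}-\beta^\top\\ a_0\end{pmatrix}\begin{pmatrix}-\beta^\top\\ a_0\end{pmatrix}^{\!\top}.
$$

**Assumption (A).**

- **(A1)** All coefficients are $C^\infty$ on $E$, and $Y$ remains in $E$ for all time from every starting point.
- **(A2)** At each $y\in E$, $\sigma(y)$ is invertible and $\Gamma(y)$ is positive definite.
- **(A3)** $\delta:=\rho-\mu_Z\ge0$ on $E$.

Condition (A2) says that the instantaneous covariance matrix of $(\ln S,\ln Z,Y)$ is nonsingular, with no uniformity in $y$. It excludes perfectly hedgeable factors, and it excludes using $S$ or $Z$ itself as a factor. Some nondegeneracy is needed: if $\beta=0$ and $\mu_Z\le\sigma_Z\cdot\sigma^{-1}\mu$, the benchmark can be superhedged and the Neumann condition below fails.

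A portfolio is a progressively measurable process $\theta$ of amounts invested, with $\int_0^T|\sigma^\top\theta_t|^2dt<\infty$ a.s. for all $T$. Its wealth is

$$V^\theta_t=\mathrm v+\int_0^t\theta_s\cdot(\mu\,ds+\sigma\,dW_s).$$

The smallest, and hence cheapest, nondecreasing injection process with $V^\theta+A\ge Z$ is $A_t=\sup_{s\le t}(Z_s-V^\theta_s)^+$. The tracking problem is

$$
\mathrm w(\mathrm v,z,y)=\inf_\theta J(\theta),\qquad J(\theta)=\mathbb E\Big[A_0+\int_0^\infty e^{-\rho t}dA_t\Big].\tag{2.1}
$$

For $\mathrm v<z$ we have $\mathrm w(\mathrm v,z,y)=z-\mathrm v+\mathrm w(z,z,y)$. We therefore take $\mathrm v\ge z$.

## 3 The Auxiliary Control Problem

Put $\lambda=\sigma^{-1}\mu$. We use the logarithmic funding ratio as the state and the relative risk exposure as the control:

$$
X_t=\ln\frac{V^\theta_t+A_t}{Z_t}\ge0,\qquad h_t=\frac{\sigma^\top\theta_t}{V^\theta_t+A_t}-\sigma_Z .
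$$

Then $X$ is reflected at zero and satisfies

$$
dX=\Big(h\cdot(\lambda-\sigma_Z)-\tfrac12|h|^2+\sigma_Z\cdot\lambda-\mu_Z+\tfrac12|\beta|^2\Big)dt+h\cdot dW-\beta\cdot dW^0+\frac{dA}{Z}.\tag{3.1}
$$

Write $\nabla$ for the gradient in $y$ and $D=(\partial_x,\nabla)$. For $h\in\mathbb R^d$ let

$$
\Sigma_h=\begin{pmatrix}h^\top\\ a\end{pmatrix},\qquad \Gamma_h=\Gamma+\Sigma_h\Sigma_h^\top,\qquad
B=\begin{pmatrix}\sigma_Z\cdot\lambda-\mu_Z-\frac12|\beta|^2\\ b+a\sigma_Z+a_0\beta\end{pmatrix},
$$

$$
\mathcal L^hv=\tfrac12\operatorname{tr}(\Gamma_hD^2v)+B\cdot Dv+\big(h\cdot\lambda-\tfrac12|h|^2\big)v_x-\delta v .
$$

The lower right $n\times n$ block $\bar\Gamma$ of $\Gamma_h$ does not depend on $h$. We call $(\lambda,a,\Gamma,B,\delta)$ the *data*. With $\Pi_t=e^{-\rho t}Z_t$, Itô's formula shows that, for $v\in C^2$,

$$
\Pi_tv(X_t,Y_t)-\int_0^t\Pi_s\mathcal L^{h_s}v(X_s,Y_s)\,ds-\int_0^te^{-\rho s}v_x(0,Y_s)\,dA_s\tag{3.2}
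$$

is a local martingale. The HJB equation is therefore

$$
\mathcal Fu:=\inf_{h\in\mathbb R^d}\mathcal L^hu=0\ \text{ on }[0,\infty)\times E,\qquad u_x(0,\cdot)=-1.\tag{3.3}
$$

A *supersolution* of (3.3) is a function $v\in C^2([0,\infty)\times E)$ with $v\ge0$, $\mathcal Fv\le0$ and $v_x(0,\cdot)\le-1$.

Let $q(y)$ be the largest nonnegative root of

$$
\tfrac12q(1+q)|\beta|^2-q\,\sigma_Z\cdot\lambda+(1+q)\mu_Z-\frac{q|\lambda|^2}{2(1+q)}-\rho=0,\tag{3.4}
$$

with the coefficients frozen at $y$. The left side is convex in $q$, equals $-\delta$ at zero and tends to infinity, so this root exists. Put $\underline q=\inf_Eq\ge0$. For constant coefficients and $\mu_Z=0$, the function $e^{-qx}/q$ is the solution of Bo, Huang and Yu (2025), up to sign and a change of variable.

**Theorem 3.1.** *Assume (A). Then $\mathrm w$ is either identically infinite or finite everywhere. It is finite if and only if (3.3) has a supersolution. In that case the following hold.*

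*(i) We have $\mathrm w(\mathrm v,z,y)=z\,u(\ln(\mathrm v/z),y)$, where $u\in C^\infty([0,\infty)\times E)$ solves (3.3), is its smallest supersolution, and satisfies $u_x<0$.*

*(ii) Put $\phi=-\ln(-u_x)$ and*

$$
k=1+\phi_x=-\frac{\mathrm v\,\mathrm w_{\mathrm{vv}}}{\mathrm w_{\mathrm v}},\qquad h^*=\frac{\lambda-a^\top\nabla\phi}{k}.
$$

*Then $k\ge1+\underline q$. If $\mathcal B\subset E$ is a closed ball and $\mathcal B'$ is the concentric ball of half the radius, then $k+|h^*|\le C$ on $[0,\infty)\times\mathcal B'$. The constant depends only on $n$, $d$, the radius, the $C^1(\mathcal B)$ norms of the data and the least eigenvalue of $\Gamma$ on $\mathcal B$.*

*(iii) With $h_t=h^*(X_t,Y_t)$, equation (3.1) has a unique strong solution, and*

$$
\theta^*_t=Z_te^{X_t}\,\big(\sigma(Y_t)^\top\big)^{-1}\big(\sigma_Z(Y_t)+h^*(X_t,Y_t)\big)
$$

*is the unique optimal portfolio. Every portfolio $\theta$, with its own processes $X$ and $h$, satisfies*

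$$
J(\theta)\ge \mathrm w+\frac12\,\mathbb E\int_0^\infty\Pi_t\,(ke^{-\phi})(X_t,Y_t)\,|h_t-h^*(X_t,Y_t)|^2dt.\tag{3.5}
$$

For example, the value is finite whenever $\underline q>0$, because $e^{-\underline qx}/\underline q$ is then a supersolution.

The proof uses an equation for $\phi$. For $\mathbf p=(p_0,p)\in(-1,\infty)\times\mathbb R^n$, define

$$
\mathbf h(y,\mathbf p)=\frac{\lambda-a^\top p}{1+p_0},\qquad
H(y,\mathbf p)=\frac{|\lambda-a^\top p|^2}{2(1+p_0)}+\lambda\cdot a^\top p-\frac{|\lambda|^2}2+\frac12\mathbf p^\top\Gamma\mathbf p-B\cdot\mathbf p-\delta,
$$

$$
\mathcal Q[\phi]=\tfrac12\operatorname{tr}\big(\Gamma_{\mathbf h(y,D\phi)}D^2\phi\big)-H(y,D\phi).
$$

The function $H$ is convex in $\mathbf p$, and $H(y,q,0)$ is the left side of (3.4).

Suppose that $u_x=-e^{-\phi}$ and $k=1+\phi_x>0$, and write $\mathbf h=\mathbf h(y,D\phi)$. Then

$$
\mathcal L^hu=\mathcal Fu+\tfrac12ke^{-\phi}|h-\mathbf h|^2,\qquad
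\partial_x(\mathcal Fu)=\mathcal L^{\mathbf h}u_x=e^{-\phi}\mathcal Q[\phi].\tag{3.6}
$$

The first identity comes from completing the square. The second uses the envelope theorem and $\Sigma_{\mathbf h}^\top D\phi=\lambda-\mathbf h$. Thus (3.3) leads to the quasilinear Dirichlet problem $\mathcal Q[\phi]=0$, $\phi(0,\cdot)=0$.

We call functions of the form $qx+g(y)$ *separable*. For them the second-order term is $\frac12\operatorname{tr}(\bar\Gamma\nabla^2g)$, so $\mathcal Q$ is concave on separable functions.

The ellipticity ratio of $\mathcal Q$ can grow like $|\nabla\phi|^2$. Even so, the following estimate holds.

**Proposition 3.2.** *Let $\mathcal B$ and $\mathcal B'$ be as in Theorem 3.1(ii). Let $\phi$ be a smooth solution of $\mathcal Q[\phi]=0$ on $[0,\infty)\times\mathcal B$, with $\phi_x\ge0$ and $D\phi$ bounded. Suppose that $\phi(0,\cdot)=0$, or that $\phi$ is separable. Then $|D\phi|\le C$ on $[0,\infty)\times\mathcal B'$, where $C$ depends only on the quantities listed in Theorem 3.1(ii).*

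## 4 The Large-Surplus Turnpike

For $q\ge0$ and positive $f\in C^2(E)$, put $\mathcal H_qf=e^{qx}\mathcal F(e^{-qx}f)$. Explicitly,

$$
\begin{aligned}
\mathcal H_qf={}&\tfrac12\operatorname{tr}(\bar\Gamma\nabla^2f)+\big(b+a\sigma_Z+(1+q)a_0\beta\big)\cdot\nabla f-\frac{q\,|\lambda f+a^\top\nabla f|^2}{2(1+q)f}\\
&+\big(\tfrac12q(1+q)|\beta|^2-q\,\sigma_Z\cdot\lambda+(1+q)\mu_Z-\rho\big)f .
\end{aligned}
$$

This is the ergodic Bellman operator of an investor with relative risk aversion $1+q$ towards the funding ratio. Since $\mathcal H_qf/f=-\mathcal Q[qx-\ln f]$, it has two properties.

- **(H1)** $\mathcal H_qf/f$ is jointly convex in $(q,\ln f)$.
- **(H2)** At a local maximum of $f/\tilde f$, we have $\mathcal H_qf/f\le\mathcal H_q\tilde f/\tilde f$.

Define the critical exponent

$$
q_*=\sup\{q\ge0:\ \mathcal H_qf\le0\text{ on }E\text{ for some positive }f\in C^2(E)\}.
$$

It is finite under (A); see Section 6.5.

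**Assumption (T).** We have $\mu_Z<\rho$ on $E$. There are a number $\bar q>q_*$, a nonempty compact set $K\subset E$ and smooth functions $G_0,G_1\ge1$ such that $G_0$ has compact sublevel sets and

$$
\mathcal H_0G_0\le0,\qquad \mathcal H_{\bar q}G_1\le0\qquad\text{on }E\setminus K.
$$

The inequality for $G_0$ is a standard non-explosion test. With $G_1=1$, the second inequality says that $q(y)\ge\bar q$ outside $K$. If suitable $K$ and $G_1$ exist for every $\bar q$, there is no need to compute $q_*$.

**Theorem 4.1.** *Assume (A) and (T). Then $\mathrm w$ is finite, $q_*>0$, and there is a positive smooth solution $f_*$ of $\mathcal H_{q_*}f_*=0$ such that, as $x\to\infty$,*

$$
e^{q_*x}u(x,y)\to f_*(y),\qquad k(x,y)\to1+q_*,\qquad h^*(x,y)\to\frac{\lambda+a^\top\nabla\ln f_*}{1+q_*}(y),
$$

*locally uniformly in $y$. Up to a multiple of $f_*$, the pair $(q_*,f_*)$ is the only solution of*

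$$
q\ge0,\qquad \mathcal H_qf=0,\qquad 0<f\le C\,G_1^{q/\bar q}\ \text{ for some constant }C.\tag{4.1}
$$

In the original variables, $\mathrm w\sim z\,f_*(y)\,(\mathrm v/z)^{-q_*}$. Problem (2.1) contains no utility function, yet a well-funded manager behaves like a long-run investor with risk aversion $1+q_*$, including the intertemporal hedging demand. Stutzer (2003) obtained an endogenous risk aversion from a different, large-deviation criterion.

The difficulty is that $f_*$ may vanish or blow up at the boundary of $E$. Multiples of $e^{-q_*x}f_*$ then cannot be compared with $u$ at $x=0$. Nor can one simply add a correction, because the sum of two supersolutions need not be a supersolution. The next lemma replaces addition.

**Lemma 4.2.** *Let $0<q_1<q_2$ and $u_i=e^{-q_ix}f_i(y)$ with $f_i>0$ of class $C^2$. Put $\mathcal E_i=\mathcal H_{q_i}f_i/f_i$ and*

$$
\epsilon=\frac1{1+q_2},\qquad \nu=\frac{q_1}{q_2-q_1},\qquad
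\Theta=\Big(1+\Big(\frac{u_2}{u_1}\Big)^{\epsilon}\Big)^{1/\epsilon},\qquad
\omega=\frac{u_2^\epsilon}{u_1^\epsilon+u_2^\epsilon}.
$$

*Then $u^+=u_1\Theta$ and $u^-=u_1\Theta^{-\nu}$ satisfy*

$$
\frac{\mathcal Fu^+}{u^+}\le(1-\omega)\mathcal E_1+\omega\mathcal E_2,\qquad
\frac{\mathcal Fu^-}{u^-}\ge(1+\nu\omega)\mathcal E_1-\nu\omega\mathcal E_2 .
$$

## 5 Examples

In the first two examples the benchmark has constant coefficients with $\mu_Z<\rho$, and (A2) is assumed.

**Gaussian risk premia.** Let $E=\mathbb R^n$, let $a$ and $a_0$ be constant, and let $b$ and $\lambda$ be affine, the linear part of $\lambda$ being injective. For every $\bar q>0$ we have $\mathcal H_{\bar q}1\to-\infty$ as $|y|\to\infty$. Hence (T) holds with $G_1=1$ and $G_0=\ln(e+|y|^2)$. Mean reversion is not required.

For an explicit case, take $n=d=1$, $\lambda(y)=y$, $b(y)=-\kappa y$ with $\kappa>0$, and $\mu_Z=\sigma_Z=a_0\beta=0$. The bounded function $f=e^{-cy^2/2}$, $c>0$, solves $\mathcal H_qf=0$ exactly when

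$$
\bar\Gamma c^2+2\kappa c=\frac q{1+q}(1-ac)^2,\qquad q(1+q)|\beta|^2=2\rho+\bar\Gamma c .
$$

For $q>0$ the first equation has one positive root $c(q)$, which is continuous and bounded in $q$. The second equation therefore has a positive solution, and by (4.1) it equals $q_*$. The limiting exposure is $(1-ac)y/(1+q_*)$.

**Heston volatility.** Let $E=(0,\infty)$, $d=1$, $\sigma=\sqrt y$ and $\mu=\bar\mu y$ with $\bar\mu\ne0$. Let $b=\kappa(\bar y-y)$, and let $a$ and $a_0$ be proportional to $\sqrt y$, with $\bar\Gamma=\varsigma^2y$ and $\varsigma^2<2\kappa\bar y$. Choose $\alpha>0$ with $(1+\alpha)\varsigma^2<2\kappa\bar y$, and put $G_1=1+y^{-\alpha}$.

For every $\bar q>0$, the ratio $\mathcal H_{\bar q}G_1/G_1$ is at most $-c/y$ near zero and at most $-cy$ near infinity, for some $c>0$. So (T) holds with $G_0=G_1+\ln(1+y)$.

**The gap must be strict.** Let $Y$ be a real Brownian motion independent of $W$ and $\beta\cdot W^0$, with $\beta\ne0$ constant and $\lambda=\sigma_Z=0$. Let $\mu_Z\le0$ be compactly supported and not identically zero. Define $q_0>0$ by $q_0(1+q_0)|\beta|^2=2\rho$.

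We have $\mathcal H_{q_0}1\le0$, while Sturm's theorem excludes positive $f$ with $\mathcal H_qf\le0$ for $q>q_0$. Hence $q_*=q_0$, and (T) holds except that $\bar q=q_*$. By Theorem 3.1, $u\le e^{-q_0x}/q_0$. A limit $f_*$ as in Theorem 4.1 would thus be a bounded positive solution of $\frac12f''=-(1+q_0)\mu_Zf$. Such a function would be bounded, convex and nonconstant on $\mathbb R$, which is impossible.

## 6 Proofs

We use the linear maximum principles, Harnack inequality and Schauder theory of Gilbarg and Trudinger (2001), together with two classical facts.

**(F1)** Let $\phi\in C^2$ solve $\operatorname{tr}(M(y,D\phi)D^2\phi)=F(y,D\phi)$, where $M$ and $F$ are smooth and $M$ is positive definite. A bound on $|D\phi|$ implies local bounds on all higher derivatives of $\phi$. This holds in the interior and up to any flat boundary portion carrying smooth Dirichlet data. It is the Ladyzhenskaya–Ural'tseva gradient Hölder estimate followed by Schauder estimates; see Gilbarg and Trudinger (2001, Chapters 13 and 6).

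**(F2)** On a flat torus, let $M(y)$ be smooth and positive definite. Let $F(y,p)$ be a quadratic polynomial in $p$ with smooth coefficients and positive definite quadratic part. There is exactly one constant $\Lambda$ for which $-\operatorname{tr}(M\nabla^2g)+F(y,\nabla g)=\Lambda$ has a smooth solution. This is the periodic cell problem; see, for example, Barles and Souganidis (2001).

We apply (F1) only where $\phi_x\ge0$, away from the singularity of $\mathcal Q$. The resulting bounds are uniform in $x$, since the data do not depend on $x$.

### 6.1 Proof of Proposition 3.2

The constants $c,C>0$ depend only on the listed quantities.

*Step 1: a lower bound on the Hessian.* Put $k=1+\phi_x$, $p=\nabla\phi$ and $r=(k^2+|p|^2)^{1/2}$, so that $r\ge k\ge1$. Since $\Gamma$ is positive definite,

$$
H\ge cr^2-C,\qquad |H_y|+|H_{p_0}|\le Cr^2,\qquad |H_p|\le Cr.\tag{6.1}
$$

Let $\Sigma=(\Sigma_{\mathbf h},\Gamma^{1/2})$, with columns $\Sigma^j$, so that $\Gamma_{\mathbf h}=\Sigma\Sigma^\top$. Let $T=(D^2\phi)\Sigma$, with columns $T^j$, first row $T_0$ and remaining rows $T'$. The vector $T^j$ is the derivative of $(k,p)$ in the direction $\Sigma^j$. Put

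$$
N^2=\frac{|T_0|^2}{k^2}+\frac{|T'|^2}{r^2}.
$$

The first row of $\Sigma$ is bounded by $Cr/k$ and the other rows by $C$. The same is true of $\partial_{y_i}\Sigma$, taken at fixed $\mathbf p$. Therefore

$$
\Big|\sum_j\Sigma^j\cdot T^j\Big|+\Big|\sum_j\partial_{y_i}\Sigma^j\cdot T^j\Big|\le CrN.\tag{6.2}
$$

The equation $\mathcal Q[\phi]=0$ reads $\frac12\sum_j\Sigma^j\cdot T^j=H$. By (6.1) and (6.2),

$$
r\le C(1+N).\tag{6.3}
$$

*Step 2: the Bernstein function.* For $j\le d$ we have $\partial_{\mathbf p}\mathbf h_j=-\Sigma^j/k$. Hence the linearization of $\mathcal Q$ at $\phi$ is

$$
\mathcal Tv=\tfrac12\operatorname{tr}(\Gamma_{\mathbf h}D^2v)-\frac1k\sum_{j\le d}T_0^j\,\Sigma^j\cdot Dv-H_{\mathbf p}\cdot Dv .
$$

Differentiating the equation in $x$ and in $y$, and using (6.1) and (6.2), gives

$$
\mathcal Tk=0,\qquad |\mathcal Tp|\le Cr(r+N).\tag{6.4}
$$

Consider

$$\Phi=\frac{k^2+|p|^2}{\sqrt k}.$$

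As a function of $(k,p)$, its second derivative in the direction $(s,w)$ is

$$
k^{-1/2}\Big(\frac34s^2+2|w|^2-\frac{2s\,p\cdot w}{k}+\frac34\frac{|p|^2s^2}{k^2}\Big)\ \ge\ \frac\Phi{12}\Big(\frac{s^2}{k^2}+\frac{|w|^2}{r^2}\Big).
$$

Here we bounded the mixed term by $\frac32|w|^2+\frac23|p|^2s^2/k^2$. Since $|\Phi_p|\le2\Phi/r$, the chain rule and (6.4) yield

$$
\mathcal T\Phi/\Phi\ge N^2/24-C(r+N).\tag{6.5}
$$

*Step 3: an interior maximum.* Choose a smooth cutoff $\eta(y)\in[0,1]$ that equals one on $\mathcal B'$ and is supported in the interior of $\mathcal B$. Choose $0<\varepsilon\le1/\sup r$. In the separable case take $\varepsilon=0$ instead; there $\Phi$ does not depend on $x$, and the maximum point below can be taken with $x>0$.

Put $\psi=\varepsilon x-2\ln\eta$. The function $\Phi e^{-\psi}=\eta^2e^{-\varepsilon x}\Phi$ attains a positive maximum. Suppose first that it does so at a point with $x>0$. At that point $D\ln\Phi=D\psi$ and $\mathcal T(\ln\Phi-\psi)\le0$.

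Since $\varepsilon r\le1$, we have

$$
|\Sigma^\top D\psi|\le C/\eta,\qquad |H_{\mathbf p}\cdot D\psi|\le Cr/\eta,\qquad
\operatorname{tr}(\Gamma_{\mathbf h}D^2\psi)=\operatorname{tr}(\bar\Gamma\nabla^2\psi)\le C/\eta^2 .
$$

Consequently

$$
\frac{\mathcal T\Phi}\Phi\le\mathcal T\psi+\frac12|\Sigma^\top D\psi|^2\le C\Big(\frac1{\eta^2}+\frac{r+N}\eta\Big).
$$

Together with (6.3) and (6.5), this gives $N\le C/\eta$, and then $r\le C/\eta$.

*Step 4: a boundary maximum.* Suppose that $\phi(0,\cdot)=0$ and that the maximum lies on $x=0$. There $p=0$, $\nabla^2\phi=0$, $r=k$, $|\Gamma_{\mathbf h}|\le C$ and $D\ln\Phi=\frac32Dk/k$. Maximality gives $|\nabla k|\le Ck/\eta$ and $k_x\le\varepsilon k\le1$. The equation then gives

$$
ck^2-C\le H=\tfrac12\operatorname{tr}(\Gamma_{\mathbf h}D^2\phi)\le C+Ck/\eta ,
$$

so again $r\le C/\eta$.

In both cases the maximum of $\eta^2e^{-\varepsilon x}\Phi$ is at most $C$, because $\Phi\le r^2$. Let $\varepsilon\downarrow0$ and use $\Phi\ge r^{3/2}$. ∎

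### 6.2 Periodic data

**Lemma 6.1.** *Let the data be smooth on a flat torus $\mathbb T$, with $\Gamma$ positive definite and $\delta>0$. Let $q_->0$ be the minimum over $y$ of the positive root of $H(y,\cdot,0)$.*

*(a) The equation $\mathcal Q=0$ has a separable solution $\hat\phi=\hat qx+g(y)$ with $\hat q\ge q_-$.*

*(b) It has a smooth solution $\phi$ on $[0,\infty)\times\mathbb T$ with $\phi(0,\cdot)=0$, $\phi_x\ge q_-$ and bounded derivatives of all positive orders. The function $u(x,y)=\int_x^\infty e^{-\phi(x',y)}dx'$ solves (3.3), and $0<u\le e^{-q_-x}/q_-$.*

*Proof.* (a) By (F2), for each $q>0$ there are $\Lambda(q)$ and $g_q$ with $\mathcal Q[qx+g_q]=-\Lambda(q)$. Evaluating at the extrema of $g_q$ gives

$$\min_yH(y,q,0)\le\Lambda(q)\le\max_yH(y,q,0).$$

Thus $\Lambda(q_-)\le0$, and $\Lambda(q)>0$ for large $q$.

The function $\Lambda$ is convex. To see this, let $q=tq'+(1-t)q''$, evaluate at a maximum of $tg_{q'}+(1-t)g_{q''}-g_q$, and use the concavity of $\mathcal Q$ on separable functions. Hence $\Lambda$ is continuous on $(0,\infty)$ and has a zero $\hat q\ge q_-$. We add a constant to $g=g_{\hat q}$ so that $g\ge0$.

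(b) For $\ell\ge1$ and $t\in[0,1]$, consider on $[0,\ell]\times\mathbb T$ the problem

$$
\mathcal Q[\phi]=0,\qquad\phi_x>-1,\qquad\phi(0,\cdot)=(1-t)g,\qquad\phi(\ell,\cdot)=\hat\phi(\ell,\cdot).\tag{6.6}
$$

For $t=0$ it is solved by $\hat\phi$. The set of $t$ for which it has a $C^{2,\alpha}$ solution is open by the implicit function theorem, since $\mathcal T$ has no zeroth-order term. To prove closedness we bound $D\phi$.

The comparison principle holds for $\mathcal Q$, because its coefficients do not depend on $\phi$ itself. Define

$$
\chi(x)=-\frac1L\ln\frac{1-\varepsilon e^{L(x-\ell)}}{1-\varepsilon},\qquad 0<\varepsilon<1 .
$$

Then $\chi(\ell)=0$, $\chi'>0$ and $\chi''=L\chi'(1+\chi')$. Choose $L\ge\hat q+\max g$ so large that, for all $t$,

$$
\mathcal Q[\hat\phi+\chi]\ge c\chi''-C\chi'(1+\chi')\ge0,\qquad \mathcal Q[(1-t)g+Lx]\le C-cL^2\le0 .
$$

Then choose $\varepsilon$ so close to one that $\chi(\ell-1)\le-\max g$. Neither choice depends on $\ell$ or $t$. By concavity we also have $\mathcal Q[(1-t)\hat\phi+tq_-x]\ge0$. Comparison gives

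$$
\max\{(1-t)\hat\phi+tq_-x,\ \hat\phi+\chi\}\le\phi\le\min\{(1-t)g+Lx,\ \hat\phi\}.
$$

The first function on each side equals $\phi$ at $x=0$, and the second equals $\phi$ at $x=\ell$. Hence $q_-\le\phi_x\le C$ and $|\nabla\phi|\le C$ at both ends.

Since $\mathcal Tk=0$, the maximum principle gives $\phi_x\ge q_-$ throughout the cylinder. At an interior maximum of $\Phi$, inequalities (6.3) and (6.5) give $r\le C$. So $|D\phi|\le C$ everywhere, independently of $\ell$ and $t$.

By (F1), the set of solvable $t$ is closed. Thus (6.6) is solvable for $t=1$, with derivative bounds independent of $\ell$. Letting $\ell\to\infty$ along a subsequence produces $\phi$.

By (3.6), $\mathcal Fu$ does not depend on $x$. It tends to zero as $x\to\infty$, because $\mathbf h$ is bounded and $u$ decays exponentially together with its derivatives. Hence $\mathcal Fu=0$. ∎

### 6.3 Proof of Theorem 3.1

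*Step 1: approximation.* Exhaust $E$ by bounded open sets $E_j$ with $\overline{E_j}\subset E_{j+1}$. By interpolating with constants, extend the data from $\overline{E_{j+2}}$ to smooth data on a large torus, with $\Gamma$ positive definite and $\delta\ge0$. Take smooth functions $\chi_j,\zeta_j$ on the torus, with values in $[0,1]$, such that

- $\chi_j=0$ on $E_j$ and $\chi_j=1$ outside $E_{j+1}$;
- $\zeta_j=0$ on $E_{j+1}$ and $\zeta_j=1$ outside $E_{j+2}$.

Replace $\delta$ by $\delta_j=\delta+1/j+M_j\chi_j$, with $M_j\ge0$. Denote the resulting operators by $\mathcal L^h_j$, and let $\phi_j,u_j$ be given by Lemma 6.1.

The number $q_-$ is nondecreasing in $M_j$. Hence $u_j\le K_j$ for a constant $K_j$ independent of $M_j$. Choose $M_j$ so large that $q_-\ge\underline q$ and $\mathcal L^h_j(K_j\zeta_j+1/j)\le0$. The last expression does not depend on $h$, and the choice is possible because $\chi_j=1$ on the support of $\zeta_j$.

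Put $v_j=u_j-K_j\zeta_j-1/j$. By (3.6),

$$
\mathcal L^h_jv_j\ge\Delta_j(h):=\tfrac12(1+\partial_x\phi_j)e^{-\phi_j}|h-\mathbf h(y,D\phi_j)|^2\ge0,\qquad\partial_xv_j(0,\cdot)=-1 .\tag{6.7}
$$

Moreover, $v_j<0$ when $y\notin E_{j+2}$, and also for all sufficiently large $x$.

*Step 2: a lower bound on the cost.* Fix a portfolio and $y\in E_{j+2}$. Let $\tau_j$ be the exit time of $Y$ from $E_{j+2}$. For $t\le\tau_j$, put

$$R^j_t=\exp\Big(-\int_0^t(\delta_j-\delta)(Y_s)ds\Big)\le e^{-t/j}.$$

Apply (3.2) and the product rule to $R^j\Pi v_j(X,Y)$ on $[0,T\wedge\tau_j]$. The localization can be removed by dominated and monotone convergence, because $v_j$ is bounded and $\sup_{t\le T\wedge\tau_j}\Pi_t$ is integrable.

By (A3), $\Pi$ is a supermartingale. The expectation of the terminal term is therefore at most $K_jze^{-T/j}$. Letting $T\to\infty$ gives

$$
J(\theta)\ge zv_j(x,y)+\mathbb E\int_0^{\tau_j}R^j_t\Pi_t\,\Delta_j(h_t)\,dt,\qquad x=\ln(\mathrm v/z).\tag{6.8}
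$$

*Step 3: comparison.* Let $v\ge0$ be $C^2$ on $[x_0,\infty)\times E$, with $\mathcal Fv\le0$. Assume one of the following:

- $x_0=0$ and $v_x(0,\cdot)\le-1$;
- $v\ge v_j$ on $\{x_0\}\times E_{j+2}$.

We claim that $v_j\le v$ on $[x_0,\infty)\times E_{j+2}$.

Otherwise, for some $t>0$, the function $v_j-(1+t)v$ has a positive maximum $\mathfrak m$. It is attained at a point with $y\in E_{j+2}$, and either hypothesis excludes $x=x_0$. At that point, for every $h$,

$$
(1+t)\mathcal L^hv\ge(1+t)\mathcal L_j^hv\ge\mathcal L^h_jv_j+\delta_j\mathfrak m\ge\mathfrak m/j .
$$

This contradicts $\mathcal Fv\le0$.

*Step 4: passage to the limit.* Suppose that $\mathrm w$ is finite at one point, or that a supersolution exists. By Step 2 or Step 3, and since $|\partial_xu_j|\le1$, the sequence $u_j(0,y_0)$ is bounded for some $y_0$.

By Proposition 3.2 and (F1), all derivatives of $\phi_j$ of positive order are bounded on $[0,\infty)\times K'$, uniformly in large $j$, for every compact $K'\subset E$.

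At $x=0$, the HJB equation for $u_j$ is a linear elliptic equation in $y$ for the positive function $u_j(0,\cdot)$. Its right side involves only $\partial_xu_j$ and the derivatives of $\partial_xu_j$, so it is locally bounded with all derivatives. As $E$ is connected, Harnack's inequality and Schauder estimates bound $u_j(0,\cdot)$ locally with all derivatives.

Along a subsequence, therefore, $u_j\to u$ and $\phi_j\to\phi$ smoothly on compact subsets of $[0,\infty)\times E$. The limit is a nonnegative solution of (3.3), with $u_x=-e^{-\phi}$, and it satisfies the bounds in (ii). By Step 3 it lies below every supersolution. Since $Y$ does not explode, (6.8) and Fatou's lemma give (3.5) with $zu(x,y)$ in place of $\mathrm w$.

*Step 5: verification.* The function $h^*$ is bounded and Lipschitz in $x$, locally uniformly in $y$. Hence the reflected equation (3.1) with this feedback has a unique strong solution up to each $\tau_j$, and thus for all time.

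By (3.2), the process $\Pi_tu(X_t,Y_t)+\int_0^te^{-\rho s}dA_s$ is a nonnegative local martingale. So $J(\theta^*)\le zu(x,y)$. Together with Step 4, this shows that $\mathrm w=zu$ everywhere and that $\theta^*$ is optimal. By (3.5), any optimal portfolio uses the feedback $h^*$, so it coincides with $\theta^*$ almost everywhere. ∎

By (6.8) we now know that $v_j\le u$. Step 3 therefore also gives the following comparison principle, for $C^2$ functions on $[x_0,\infty)\times E$:

$$
v\ge0,\quad\mathcal Fv\le0,\quad v(x_0,\cdot)\ge u(x_0,\cdot)\qquad\Longrightarrow\qquad v\ge u.\tag{6.9}
$$

### 6.4 Proof of Lemma 4.2

Fix a point and $h\in\mathbb R^d$. Put

$$\alpha_i=\frac{q_i}{1+q_i},\qquad e_i=(1+q_i)h-\lambda-a^\top\nabla\ln f_i,\qquad\xi=\ln\frac{u_2}{u_1}.$$

Completing the square gives $\mathcal L^hu_i/u_i=\mathcal E_i+\frac12\alpha_i|e_i|^2$. Also $\Sigma_h^\top D\ln u_i=h-\lambda-e_i$, so

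$$
S:=D\xi^\top\Gamma_hD\xi\ge|e_1-e_2|^2 .
$$

Let $v=u_1\Theta^s$ and $t=s\omega$. Then $\ln v=\ln u_1+\frac s\epsilon\ln(1+e^{\epsilon\xi})$, and the chain rule gives

$$
\frac{\mathcal L^hv}v=(1-t)\mathcal E_1+t\mathcal E_2+\frac I2,
$$

where

$$
I=(1-t)\alpha_1|e_1|^2+t\alpha_2|e_2|^2-t\big(1-t-\epsilon(1-\omega)\big)S .
$$

*The case $s=1$.* Choose $h$ such that $(1-\omega)e_1+\omega e_2=0$. Then

$$(1-\omega)|e_1|^2+\omega|e_2|^2=\omega(1-\omega)|e_1-e_2|^2.$$

Since $\alpha_1\le\alpha_2=1-\epsilon$, we obtain $I\le0$. This proves the first inequality.

*The case $s=-\nu$.* Put $\tau=\nu\omega$ and $\varrho=\epsilon(1-\omega)$. For every $h$,

$$
I\ge(1+\tau)\alpha_1|e_1|^2+\tau(1+\tau-\varrho)|e_2-e_1|^2-\tau\alpha_2|e_2|^2 .
$$

By the Cauchy–Schwarz inequality, the right side is nonnegative if

$$
\frac1{(1+\tau)\alpha_1}+\frac1{\tau(1+\tau-\varrho)}\le\frac1{\tau\alpha_2}.
$$

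Multiply by $\tau(1+\tau)$ and use $1/\alpha_i=1+1/q_i$. The condition becomes

$$
\frac\varrho{1+\tau-\varrho}\le\frac{1+\tau}{q_2}-\frac\tau{q_1}=\frac{1-\omega}{q_2}.
$$

It holds because the left side is at most $\epsilon(1-\omega)/(1-\epsilon)=(1-\omega)/q_2$. ∎

### 6.5 Proof of Theorem 4.1

We first check that $q_*<\infty$. On a ball with closure in $E$, let $\eta=R^2-|y-y_0|^2$, where $y_0$ is the centre and $R$ the radius. By the first bound in (6.1),

$$
\frac{\mathcal H_q\eta^L}{\eta^L}\ge cq^2+(cL^2-CL)\frac{|\nabla\eta|^2}{\eta^2}-\frac{CL}\eta-C .
$$

Fix $L$ with $cL^2>CL$. For all large $q$, the right side is positive throughout the open ball. Applying (H2) at a maximum of $\eta^L/f$ shows that no positive $f$ satisfies $\mathcal H_qf\le0$ for such $q$.

Below, "$y\to\infty$" means that $y$ leaves every compact subset of $E$.

*Step 1: a solution of (4.1).* Use the periodic data of Section 6.3, for $j$ so large that $K\subset E_j$. Extend $G_1$ from $\overline{E_{j+2}}$ to a smooth function $G_{1,j}\ge1$ on the torus. Increase $M_j$ so that the corresponding operator satisfies $\mathcal H^j_{\bar q}G_{1,j}\le0$ outside $K$.

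Lemma 6.1(a) gives $\hat q_j>0$ and $\hat f_j>0$ with $\mathcal H^j_{\hat q_j}\hat f_j=0$ and $\max_K\hat f_j=1$. By the separable case of Proposition 3.2 and (F1), a subsequence converges to a pair $(q_1,f)$ with $f>0$ and $\mathcal H_{q_1}f=0$ on $E$. In particular $q_1\le q_*<\bar q$.

For large $j$ we thus have $t_j=\hat q_j/\bar q<1$. By (H1) and $\mathcal H^j_01<0$, the function $G_{1,j}^{t_j}$ satisfies $\mathcal H^j_{\hat q_j}G_{1,j}^{t_j}<0$ outside $K$. By (H2), the maximum of $\hat f_j/G_{1,j}^{t_j}$ is attained in $K$, and so it is at most one. Hence $f\le G_1^{q_1/\bar q}$.

From now on, $(q_1,f)$ denotes *any* solution of (4.1). We have $q_1>0$. Otherwise $f$ would be bounded, and $f/(G_0+C)$ would attain a maximum. For large $C$ we have $\mathcal H_0(G_0+C)<0$ on $E$, which contradicts (H2).

*Step 2: barriers.* Fix $q_2\in(q_*,\bar q)$ and put $G=G_1^{q_2/\bar q}G_0^{1-q_2/\bar q}$. By (H1), $\mathcal H_{q_2}G\le0$ outside $K$. By (4.1),

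$$
fG^{-q_1/q_2}\to0\quad\text{and}\quad f/G\to0\qquad\text{as }y\to\infty.\tag{6.10}
$$

In the rest of the proof, $u_1=e^{-q_1x}f$ and $u_2=e^{-q_2x}G$, and $u^\pm$ are as in Lemma 4.2. That lemma gives

$$
\pm\mathcal Fu^\pm\le C\,\mathbf 1_K(y)\,e^{-\epsilon(q_2-q_1)x}u^\pm .\tag{6.11}
$$

To remove the error on $K$, choose $\gamma>0$ with $\gamma q_1<\epsilon(q_2-q_1)$ and define

$$
\Psi_\pm(t)=t\mp\frac12\int_0^t\frac{s^\gamma}{1+s^\gamma}\,ds,\qquad U^\pm=\Psi_\pm(u^\pm).
$$

The function $\Psi_+$ is concave with derivative in $[\frac12,1]$, and $\Psi_-$ is convex with derivative in $[1,\frac32]$. The quantity $\pi(t)=\pm(\Psi_\pm(t)-t\Psi_\pm'(t))$ is nonnegative, and it is of order $t^{1+\gamma}$ as $t\downarrow0$. The chain rule gives

$$
\pm\mathcal FU^\pm\le\pm\Psi_\pm'(u^\pm)\,\mathcal Fu^\pm-\delta\,\pi(u^\pm).
$$

On $K$ we have $\min\delta>0$, and $u^\pm$ is of order $e^{-q_1x}$. By (6.11) and the choice of $\gamma$, there is $x_1\ge0$ such that

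$$
\mathcal FU^+\le0\le\mathcal FU^-\qquad\text{on }[x_1,\infty)\times E .
$$

We need three further properties of these barriers.

- **(B1)** $U^\pm/u_1\to1$ as $x\to\infty$, locally uniformly in $y$.
- **(B2)** On $[x_1,\infty)\times E$, the function $u^-$ tends to zero outside compact sets.
- **(B3)** $\liminf_{x\to\infty}\inf_yU^+/u_1\ge1$.

Property (B1) is immediate. Property (B2) follows from (6.10) and

$$u^-\le\min\{u_1,\ u_1^{1+\nu}u_2^{-\nu}\}=\min\{u_1,\ (fG^{-q_1/q_2})^{1+\nu}\}.$$

For (B3), note that $U^+\ge u^+/2\ge u_1$ where $\Theta\ge2$. Where $\Theta<2$, we have $u^+\le2^{1+\nu}u^-$, which is uniformly small for large $x$ by (B2). Then $U^+/u_1\ge\Psi_+(u^+)/u^+$ is close to one.

*Step 3: two-sided bounds.* We have $-U^+_x(x_1,\cdot)\ge\frac12q_1e^{-q_2x_1}$. So a multiple of $U^+(x_1+\cdot,\cdot)$ is a supersolution of (3.3). By Theorem 3.1, $\mathrm w$ is finite and

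$$
u\le C(u_1+u_2).\tag{6.12}
$$

Next, $-U^-_x\le\frac32q_1u^-$ is bounded on $[x_1,\infty)\times E$. For small $c>0$, the function $cU^-(x_1+\cdot,\cdot)-u$ therefore has a positive $x$-derivative at $x=0$. Its image under $\mathcal L^{h^*}$ is nonnegative. Since $\delta>0$, it has no positive maximum, and by (B2) it is nonpositive. Together with (B1) and (6.12), this shows that

$$
M:=\sup_{y\in E}\ \limsup_{x\to\infty}\frac{u(x,y)}{u_1(x,y)}\in(0,\infty).
$$

*Step 4: convergence.* Write $v^{[s]}(x,y)=e^{q_1s}v(x+s,y)$. By (6.12), the functions $u^{[s]}$ are locally bounded on $\mathbb R\times E$ as $s\to\infty$. Their derivatives are locally bounded as well, by Schauder estimates for $\mathcal L^{h^*}u=0$.

Let $w$ be the limit along a sequence $s_i\to\infty$. Then $w\le Mu_1$, and $\mathcal L^hw\ge0$ for all $h$. For $h_f=(\lambda+a^\top\nabla\ln f)/(1+q_1)$, it follows that $\mathcal L^{h_f}(Mu_1-w)\le0$. By the strong maximum principle, either $w=Mu_1$ or $w<Mu_1$ everywhere. We rule out the second case.

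Suppose that $w<Mu_1$, and put $\underline U=(U^-)^{[x_1]}$. By (6.10), $\underline U(0,\cdot)\le f/4$ outside some compact set. On that compact set, $Mf-w(0,\cdot)$ has a positive minimum. So there is $c\in(0,M/3)$ with

$$
w(0,\cdot)+c\,\underline U(0,\cdot)\le(M+c/4)f\qquad\text{on }E .
$$

By (B3), we can choose $s\ge x_1$ such that $\overline U=(U^+)^{[s]}$ satisfies

$$(M+c/2)\,\overline U(0,\cdot)\ge(M+c/3)f\qquad\text{on }E.$$

Put $v=(M+c/2)\overline U-c\,\underline U$. This function has the following properties.

- We have $\mathcal Fv\le0$ for $x\ge0$, because $\mathcal F\overline U\le0$ and $\mathcal L^h\underline U\ge0$ for every $h$.
- We have $v\ge c'u_2$ for some $c'>0$, because $\underline U\le\frac32u_1\le3\overline U$ and $c<M/3$.
- We have $v(0,\cdot)>w(0,\cdot)$ on $E$.

By (6.12),

$$u^{[s_i]}(0,\cdot)\le C\big(f+e^{-(q_2-q_1)s_i}G\big).$$

By (6.10), the right side is at most $c'G$ outside a fixed compact set, for all large $i$. On that compact set, $u^{[s_i]}(0,\cdot)$ converges uniformly to $w(0,\cdot)$. Hence $u^{[s_i]}(0,\cdot)\le v(0,\cdot)$ on all of $E$ for some $i$.

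Now (6.9) gives $u^{[s_i]}\le v$ for all $x\ge0$. Divide by $u_1$ and let $x\to\infty$. By (B1), this yields $M\le M-c/2$, a contradiction.

We conclude that $u^{[s]}\to Mu_1$, locally uniformly with all derivatives. This gives the three limits in the theorem, with exponent $q_1$ and $f_*=Mf$. Since the limit is determined by $u$, the solution of (4.1) is unique up to a multiple.

*Step 5: identification of the exponent.* Suppose that $q_1<q_*$. Then $\mathcal H_q\tilde f\le0$ for some $q\in(q_1,q_*]$ and some $\tilde f>0$. The derivation of (6.12) used only $0<q_1<q_2$ and $\mathcal H_{q_1}f\le0$. Repeating it with $(q,\tilde f)$ gives $u(x,y)=O(e^{-qx})$ for fixed $y$. This contradicts Step 4. Hence $q_1=q_*$. ∎
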